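# A Sharp Dini Threshold for Calibrations of Variational Models with Uniformly Convex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalar variational models with a convex regularizer and a nonconvex data term can be minimized globally by lifting them to a convex problem. A solution of the dual problem, called a calibration, certifies global optimality. We determine how rough the data term may be before continuous calibrations cease to exist. We work on a box in any dimension, with free boundary values and bounded data terms. The regularizer is smooth, uniformly convex, and even in each coordinate, with bounded second and third derivatives; the quadratic one is the main example. Every data term that is measurable in space and continuous in the label has a calibration in $L^q_{\rm loc}$ for all finite $q$. All continuous data terms with concave modulus $\omega$ in the label have continuous calibrations if and only if $\int_0^1\sqrt{\omega(\tau)}\,d\tau/\tau<\infty$. We also find the optimal modulus of continuity. In particular, $C^\alpha$ data give $C^{\alpha/2}$ calibrations for $0<\alpha\le2$, and no better. Explicit examples show that the continuity results fail for total variation and Lipschitz regularization.

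## 1. Introduction

Many problems in image analysis lead to energies of the form

$$F(u)=\int_\Omega h(\nabla u)+g(x,u)\,dx,\tag{1.1}$$

where $u$ is a scalar function, $h$ is a convex regularizer, and $g(x,t)$ is the cost of giving the label $t$ to the point $x$. The data term is computed from measurements, so it is usually neither convex nor smooth. The Euler–Lagrange equation then cannot tell a global minimizer from a local one, and optimality has to be certified in another way.

**1.1. Discrete setting.** With finitely many pixels and ordered labels, and with convex pairwise interactions, the problem is a minimum cut problem [11]. A maximum flow certifies the cut. Such a flow exists for every data term.

**1.2. Spatially continuous setting.** Pock, Cremers, Bischof, and Chambolle [14] showed that (1.1) has an exact convex relaxation for continuous data terms. They express $F(u)$ as the supremum of the flux through the graph of $u$, taken over continuous fields $\phi=(\phi^x,\phi^t)$ on $\Omega\times\mathbb R$ with

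$$\phi^t+g\ge h^*(\phi^x).\tag{1.2}$$

They then compute a saddle point of a discretization. In the continuum, the counterpart of a maximum flow is a divergence-free field that satisfies (1.2) and has flux $\inf F$. Such a field is a *calibration*. Exactness of the relaxation does not imply that one exists. We ask how far the theory of [14] can be strengthened to provide one.

**1.3. Contributions.** Let $\Omega$ be a box, with no boundary values prescribed, and let $g$ be bounded. In the first three items, $h$ belongs to the class of smooth, uniformly convex regularizers defined in section 3.1.

- If $g$ is measurable in $x$ and continuous in $t$, there is a calibration, and $\phi^x$ is locally exponentially integrable (Theorem 4.6).
- Let $g$ have a concave modulus of continuity $\omega$ in $t$, and put
$$\hat\omega(\delta)=\int_0^\delta\frac{\sqrt{\omega(\tau)}}{\tau}\,d\tau .\tag{1.3}$$
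If this is finite, $\phi^x$ and $\phi^t+g$ can be chosen with modulus $C\hat\omega$, which is optimal for every such $\omega$. If it is infinite, some continuous $g$ with modulus $\omega$ has no locally bounded calibration (Theorems 4.6 and 5.1).
- For $0<\alpha\le2$, data of class $C^\alpha$ have calibrations of class $C^{\alpha/2}$, and the exponent is optimal (Theorems 4.6 and 5.2).
- For total variation, some Lipschitz data term has no continuous calibration. For Lipschitz regularization and each $\alpha<1$, some $C^\alpha$ data term has no locally integrable calibration (section 6).

Section 2 discusses earlier work, and section 3 sets up the dual problem. Section 4 constructs the calibrations, and section 5 proves the lower bounds. Section 6 treats the four regularizers studied in [14].

## 2. Related work

Alberti, Bouchitté, and Dal Maso [2] asked, for free-discontinuity problems, whether every minimizer has a calibration. For superlinear Lagrangians $f(u,\nabla u)$, Bouchitté and Fragalà [4] proved that there is no duality gap and identified the existence of a dual solution as a main open issue. Korda and Ríos-Zertuche [12] proved a general no-gap theorem for scalar problems. These theorems concern the optimal value, whereas ours concern its attainment. We do not treat the Dirichlet conditions allowed in [4].

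In one space dimension, a calibration is the rotated gradient of a subsolution of a Hamilton–Jacobi equation. For $C^2$ Tonelli Hamiltonians on compact manifolds, Fathi and Siconolfi [7] constructed $C^1$ critical subsolutions, and Bernard [3] improved this to $C^{1,1}$. Our case $\alpha=2$ is an analogue of Bernard's theorem for multiple integrals.

Our construction adds a variable $s$ and solves an elliptic problem whose solution is increasing in $s$. Several ingredients are known. The ordering of periodic minimizers is taken from Moser [13]. Alberti, Ambrosio, and Cabré [1] used the translates of a monotone solution to calibrate that solution. The flux identity (4.4) is a Hamiltonian identity of the kind studied by Gui [10].

For a single minimizer, our comparison estimates follow Giaquinta and Giusti [8], and a Dini condition on $\sqrt\omega$ is familiar from the theory of almost minimizers [6]. The new steps are to obtain from the auxiliary problem a calibration for the original energy, and to estimate it across all graphs, uniformly in the approximation.

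## 3. Dual formulation

**3.1. Assumptions.** Throughout, $\Omega=\prod_{i=1}^d(0,L_i)$ with $d\ge1$. A *data term* is a bounded function $g(x,t)$ on $\overline\Omega\times\mathbb R$ that is measurable in $x$ and continuous in $t$. We write $m$ for the infimum of $F$ over Lipschitz functions.

We call $h$ *regular* if it is smooth and even in each coordinate, $h(0)=0$, $D^3h$ is bounded, and

$$\lambda I\le D^2h\le\lambda^{-1}I\qquad\text{for some }\lambda\in(0,1].$$

In this case $F$ is continuous on $H^1(\Omega)$, so $m$ is also its infimum there. The conjugate $h^*$ satisfies the same Hessian bounds, which gives

$$h(p)+h^*(z)-z\cdot p\ge\tfrac\lambda2|z-\nabla h(p)|^2.\tag{3.1}$$

A *modulus* is a bounded, continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. A data term *has modulus* $\omega$ if $|g(x,t)-g(x,t')|\le\omega(|t-t'|)$ for all $x,t,t'$.

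We write $C^\alpha$ for $C^{0,\alpha}$ when $\alpha\le1$ and for $C^{1,\alpha-1}$ when $1<\alpha\le2$, always with globally bounded norms. Thus the exponent $1$ means Lipschitz.

**3.2. Calibrations.** A field $\phi\in L^1_{\rm loc}(\overline\Omega\times\mathbb R)$ is *admissible* if it satisfies (1.2) almost everywhere and

$$\int_{\Omega\times\mathbb R}\phi\cdot\nabla\zeta=0\tag{3.2}$$

for every Lipschitz $\zeta$ that vanishes for large $|t|$. This says that $\phi$ is divergence free and has no flux through $\partial\Omega\times\mathbb R$. Taking $\zeta=\zeta(t)$ shows that

$$\Phi(\phi)=-\int_\Omega\phi^t(x,t)\,dx$$

is the same for almost every $t$. An admissible field is a *calibration* if $\Phi(\phi)=m$. We drop the decay at infinity imposed in [14], since it is incompatible with a constant nonzero flux.

**Lemma 3.1.** *Let $\phi$ be admissible, and let $u$ be Lipschitz with $F(u)<\infty$. For every $\delta>0$,*

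$$\frac1{2\delta}\int_{-\delta}^{\delta}F(u+\tau)\,d\tau-\Phi(\phi)=\frac1{2\delta}\int_{\{|t-u(x)|<\delta\}}\big[h(\nabla u)+g+\phi^t-\phi^x\cdot\nabla u\big],\tag{3.3}$$

*and the integrand is nonnegative. In particular, $\Phi(\phi)\le m$. If $\phi$ is a calibration, the following hold.*

(i) *If $\phi^x$ is continuous, every Lipschitz minimizer satisfies $\phi^x(x,u(x))\in\partial h(\nabla u(x))$ almost everywhere.*

(ii) *If $h$ is regular and $\phi^x$ is bounded on bounded sets, every bounded minimizer in $H^1(\Omega)$ is Lipschitz.*

*Proof.* Let $\chi$ rise linearly from $0$ to $1$ on $[-\delta,\delta]$ and be constant on either side. Then (3.2) with $\zeta=\chi(u(x)-t)-\chi(-t)$ gives (3.3). By (1.2), the integrand is at least

$$h(\nabla u)+h^*(\phi^x)-\phi^x\cdot\nabla u\ge0.$$

Letting $\delta\to0$ gives $\Phi(\phi)\le F(u)$. For (i), Fatou's lemma shows that the displayed expression vanishes at $t=u(x)$ for almost every $x$.

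For (ii), approximate the minimizer in $H^1$ by uniformly bounded Lipschitz functions $u_k$. Let $K$ bound $|\phi^x|$ within distance $1$ of their graphs. By (3.1) and (3.3),

$$F(u_k)-m\ge\tfrac\lambda2\int_\Omega\big(|\nabla h(\nabla u_k)|-K\big)_+^2.$$

In the limit, $\lambda|\nabla u|\le|\nabla h(\nabla u)|\le K$. ∎

**3.3. The natural scale.** A bump of height $\delta$ and width $r$ changes the regularizer by about $(\delta/r)^2$ and the data term by at most $\omega(\delta)$. These balance when $r=\delta/\sqrt{\omega(\delta)}$. Since $\omega(\delta)/\delta$ is nonincreasing, this relation is an increasing bijection of $(0,\infty)$. We define $e(r)=\sqrt{\omega(\delta)}$, so that

$$\delta=re(r),\qquad e(r)^2=\omega(re(r)).$$

The function $e$ is bounded and nondecreasing, $e(0+)=0$, and $e(r)/r=\omega(\delta)/\delta$ is nonincreasing. With $E(r)=\int_0^re(\rho)\,d\rho/\rho$, we have

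$$\sum_{k\ge0}e(2^{-k}r)\le2E(r),\qquad \tfrac12\hat\omega(\delta)\le E(r)\le\hat\omega(\delta).\tag{3.4}$$

The first bound follows from the monotonicity of $e(r)/r$. The second follows from $dr/r=(1-\delta\omega'/2\omega)\,d\delta/\delta$ and $0\le\delta\omega'\le\omega$. Concavity also gives

$$e(r)\le C\sqrt{\omega(r)},\qquad \hat\omega(A\delta)\le\sqrt A\,\hat\omega(\delta)\quad(A\ge1).\tag{3.5}$$

## 4. Construction of calibrations

In this section $h$ is regular. We extend $g$ by even reflections to the torus $T=\prod_i\mathbb R/2L_i\mathbb Z$. In sections 4.1–4.3 we assume that the extension is smooth and has a period $P$ in $t$. Section 4.4 removes these assumptions.

**4.1. An auxiliary variable.** Put $N=d+1$, $y=(x,s)$, and $H(p,q)=h(p)+q^2/2$. For $S>1$, we minimize

$$J(U)=\int_{T\times(0,S)}H(\nabla U)+g(x,U)\,dy\quad\text{subject to}\quad U(x,s+S)=U(x,s)+P.$$

Adding $P$ to $U$ does not change $J$, so the direct method gives a minimizer $U$. By elliptic regularity it is smooth, and

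$$\operatorname{div}\nabla H(\nabla U)=g_t(x,U).\tag{4.1}$$

We regard $U$ as a function on $\mathbb R^N$ with periodic gradient.

Distinct minimizers are strictly ordered. Indeed, if $U$ and $U'$ are minimizers, so is $\max(U,U')$, because $J(\max)+J(\min)=J(U)+J(U')$. The function $\max(U,U')-U\ge0$ therefore solves a linear elliptic equation. By the strong maximum principle it is zero everywhere or positive everywhere.

A reflection of $U$ in $x_i$ is a minimizer with the same mean, so it equals $U$. For $\sigma>0$, the translate $U(x,s+\sigma)$ is a minimizer with a larger mean, so it lies above $U$. Hence $U_s\ge0$, and the strong maximum principle for the linearization of (4.1) gives $U_s>0$.

We can thus define smooth periodic functions of $(x,t)$ by

$$V(x,U(x,s))=\nabla U(x,s),\qquad z=\nabla H(V).\tag{4.2}$$

Write $V=(V^x,V^s)$ and $z=(z^x,z^s)$, and set

$$\phi^x=z^x=\nabla h(V^x),\qquad \phi^t=H^*(z)-g=h^*(\phi^x)+\tfrac12(V^s)^2-g.\tag{4.3}$$

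**Proposition 4.1.** *The field $\phi$ is admissible. Given $\varepsilon>0$, we have $\Phi(\phi)\ge m-\varepsilon$ for all large $S$. On every ball of $\mathbb R^N$, the function $U$ minimizes $\int H(\nabla U)+g(x,U)$ for its own boundary values.*

*Proof.* Condition (1.2) is clear from (4.3). Since $V=\nabla H^*(z)$, equation (4.1) and the chain rule give

$$g_t=\operatorname{div}_xz^x+\partial_tz\cdot V=\operatorname{div}_xz^x+\partial_tH^*(z).$$

Thus $\operatorname{div}\phi=0$. The lateral flux vanishes because $U$ and $h$ are even in each spatial coordinate.

Computing the flux through the graph of $U(\cdot,s)$ yields

$$\Phi(\phi)=F(U(\cdot,s))-\frac12\int_\Omega U_s^2\,dx\qquad\text{for every }s.\tag{4.4}$$

Choose $u$ with $F(u)<m+\varepsilon/2$, and compare $U$ with the competitor equal to $u(x)+P\min(s,1)$ for $0\le s\le S$. For large $S$ we get

$$\frac1S\int_0^S\Big(F(U(\cdot,s))+\frac12\int_\Omega U_s^2\,dx\Big)ds\le m+\varepsilon.$$

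Since $F\ge m$, the average of the second term is at most $\varepsilon$. Averaging (4.4) gives $\Phi(\phi)\ge m-\varepsilon$.

Finally, the field $(z,\phi^t)$ is independent of $s$, so it is divergence free on $\mathbb R^N\times\mathbb R$. For any competitor $Z$ on a ball,

$$H(\nabla Z)+g(x,Z)\ge z(x,Z)\cdot\nabla Z-\phi^t(x,Z),$$

with equality for $Z=U$. The integral of the right side depends only on the boundary values of $Z$. ∎

From now on $S$ is large enough that $\Phi(\phi)\ge m-1$. Constants may depend on $h$, $\Omega$, and a bound for $|g|$. In section 4.3 they may also depend on the stated modulus or Hölder norm. They never depend on $P$, $S$, or any further smoothness of $g$.

**4.2. Estimates for bounded data.** We write $\langle f\rangle_B$ for the mean of $f$ over $B$. We use two standard estimates for a solution of $\operatorname{div}(A\nabla W)=qW$ on $B_r=B_r(y_0)$, where $\lambda I\le A\le\lambda^{-1}I$ [9, Theorems 8.17, 8.20, 8.24, 8.32].

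(L1) There is $\gamma=\gamma(N,\lambda)\in(0,1)$ such that, if $q=0$,
$$\sup_{B_{r/2}}|W|+r^\gamma[W]_{\gamma,B_{r/2}}\le C\langle W^2\rangle_{B_r}^{1/2}.$$

(L2) If $r^\gamma[A]_{\gamma,B_r}+r^2\sup|q|\le C$, then
$$r\sup_{B_{r/2}}|\nabla W|\le C\langle W^2\rangle_{B_r}^{1/2}.$$
If also $W\ge0$, then $r|\nabla W(y_0)|\le CW(y_0)$.

The *replacement* of $U$ on a ball $B$ is the minimizer $Z$ of $\int_BH(\nabla Z)$ with $Z=U$ on $\partial B$. Uniform convexity and Proposition 4.1 give

$$\tfrac\lambda2\langle|\nabla U-\nabla Z|^2\rangle_B\le\langle g(x,Z)-g(x,U)\rangle_B.\tag{4.5}$$

Let $a(r)$ and $M(r)$ be the suprema, over balls $B$ of radius $r$, of

$$\langle|\nabla U-\nabla Z|^2\rangle_B^{1/2}\qquad\text{and}\qquad\langle|\nabla U-\langle\nabla U\rangle_B|^2\rangle_B^{1/2},$$

respectively. By (4.5), $a(r)\le C$.

**Lemma 4.2.** *We have $M(r)\le C$ for all $r$, and $\langle|\nabla U|^2\rangle_B\le C$ on unit balls. The replacement on any ball $B_r$ satisfies*

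$$r^\gamma[\nabla Z]_{\gamma,B_{r/2}}\le C.\tag{4.6}$$

*For $0<\theta\le1/4$,*

$$M(\theta r)\le C\theta M(r)+C\theta^{-N/2}a(r).\tag{4.7}$$

*Proof.* For a constant vector $b$, each component of $\nabla Z-b$ solves a linear equation with $A=D^2H(\nabla Z)$ and $q=0$. Applying (L1) with $b=\langle\nabla U\rangle_{B_r}$ gives

$$M(\theta r)\le C\theta^\gamma M(r)+C\theta^{-N/2}a(r).$$

The supremum of $M$ is finite because $\nabla U$ is continuous and periodic. Taking suprema with $\theta$ small gives $M\le C$, and then (L1) gives (4.6). As $D^2H$ is Lipschitz, (L2) now applies to $\nabla Z-b$ on $B_{r/2}$. This replaces $\theta^\gamma$ by $\theta$ and proves (4.7).

On $T\times(s_0,s_0+1)$, the mean of $\nabla_xU$ is zero. Hence the bound on $M$ controls $\int|\nabla_xU|^2$ there. Integrating (4.4) over $s$ then controls $\int U_s^2$. ∎

This lemma estimates $\nabla U$ with respect to $dx\,ds$. We need an estimate with respect to $dx\,dt$, and the Jacobian $U_s$ may be arbitrarily small. The divergence constraint supplies the missing information.

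**Lemma 4.3.** *There are $c,C>0$ such that $\int_{\Omega\times(t,t+1)}\exp(c|V|)\le C$ for all $t$.*

*Proof.* For $X=(x_0,t_0)\in\mathbb R^{d+1}$, let $y_X=(x_0,s_0)$ be the point with $U(y_X)=t_0$. Put

$$b=b(X,r)=\langle\nabla U\rangle_{B_r(y_X)},\qquad \ell(y)=t_0+b\cdot(y-y_X).$$

The last component $b^s$ is positive. Since $M\le C$, the John–Nirenberg and Morrey inequalities give

$$|U-\ell|\le C_1r\ \text{ on }B_{4r}(y_X),\qquad |b(X,r)-b(X,r')|\le C\big(1+|\log(r/r')|\big),\tag{4.8}$$

where we may take $C_1\ge2$. Define the sheared cylinder

$$Q_r(X)=\{(x,t):|x-x_0|<r,\ |t-\ell(x,s)|<r\text{ for some }s\text{ with }|s-s_0|<r\}.$$

Its volume is a fixed multiple of $r^N(1+b^s)$.

*Step 1: geometry of the cylinders.* We claim that

$$|b(X',r)-b(X,r)|\le C\qquad\text{for }X'=(x',t')\in Q_r(X).\tag{4.9}$$

Choose $s'$ as in the definition of $Q_r(X)$, and put $X''=(x',U(x',s'))$. Then $|b(X'',r)-b(X,r)|\le C$ because $M\le C$, and $|t'-U(x',s')|\le Cr$ by (4.8).

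The points $y_{X'}$ and $y_{X''}$ differ only in $s$. Therefore $U(y_{X'}+\xi)-U(y_{X''}+\xi)$ has constant sign as $\xi$ varies. For $|\xi|\le r$, it is within $Cr$ of $(b(X',r)-b(X'',r))\cdot\xi$. This forces $|b(X',r)-b(X'',r)|\le C$ and proves (4.9).

Now let $r'\le r$, and suppose that $Q_{r'}(X')$ meets $Q_r(X)$. Passing through a common point and using (4.8) and (4.9), we find, for $\Lambda\ge3$,

$$|b(X',r')-b(X,\Lambda r)|\le C\big(1+\log(\Lambda r/r')\big).$$

Since $r'\log(r/r')\le r$, each $(x,t)\in Q_{r'}(X')$ satisfies $|x-x_0|<3r$ and

$$|t-t_0-b(X,\Lambda r)\cdot(x-x_0,\sigma)|\le Cr(1+\log\Lambda)$$

for some $|\sigma|<3r$. For a fixed large $\Lambda$, it follows that $Q_{r'}(X')\subset Q_{\Lambda r}(X)$.

Consequently, the infimum of the radii of cylinders containing two given points is a quasi-metric. Its ball of radius $r$ about $X$ lies between $Q_{r/2}(X)$ and $Q_{\Lambda r}(X)$. Lebesgue measure is doubling for these balls by (4.8).

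*Step 2: oscillation on a cylinder.* Let $z_0=\nabla H(b)$. Let $\eta$ be a cutoff supported in $B_{4r}(y_X)$, equal to $1$ on $B_{2r}(y_X)$, with $0\le\eta\le1$ and $|\nabla\eta|\le C/r$. Put

$$G=\{(y,t):y\in B_{4r}(y_X),\ |t-\ell(y)|\le C_1r\}.$$

The field $(z-z_0,\ \phi^t-H^*(z_0))$ is divergence free on $\mathbb R^N\times\mathbb R$. Its flux density through a graph of slope $p$ is

$$(z-z_0)\cdot p-H^*(z)+H^*(z_0)+g.$$

On the graph of $U$ we have $p=\nabla H^*(z)$, so the density is at least $-C$. On the graph of $\ell+\tau$ we have $p=\nabla H^*(z_0)$, so it is at most $C-\frac\lambda2|z-z_0|^2$.

Apply the divergence theorem between these two graphs, with weight $\eta^2$. For $|\tau|\le C_1r$ it gives

$$\int\eta^2|z(x,\ell+\tau)-z_0|^2\,dy\le Cr^N+\frac Cr\int_G\eta|z-z_0|.$$

Integrating in $\tau$ and absorbing the last term yields $\int_G\eta^2|V-b|^2\le Cr^{N+1}$.

For each $(x,t)\in Q_r(X)$, the set of $s$ with $(x,s,t)\in G$ and $\eta(x,s)=1$ has length at least $r/(1+b^s)$. Since $V$ is independent of $s$, we obtain

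$$\langle|V-b(X,r)|^2\rangle_{Q_r(X)}\le C.$$

*Step 3: conclusion.* We use the John–Nirenberg inequality for a doubling measure on a quasi-metric space [5]. It states that a bound on the mean oscillation of $f$ over all balls implies $\langle\exp(c|f-\langle f\rangle_B|)\rangle_B\le C$, with constants depending only on that bound and on the constants of the space.

Steps 1 and 2 let us apply it to $V$. By Lemma 4.2, $|b(X,1)|\le C$. Hence $\int_{Q_1(X)}\exp(c|V|)\le C$, and $Q_1(X)$ contains a Euclidean ball about $X$ of fixed radius. A bounded number of these balls covers $\Omega\times(t,t+1)$. ∎

**4.3. Continuity estimates.** The key point is that the difference of two translates of $U$ is positive. Its gradient must therefore be small wherever its value is small.

**Lemma 4.4.** *If $g$ has modulus $\omega$ and $\hat\omega(1)<\infty$, then $|V|\le C$ and*

$$|V(X)-V(X')|\le C\hat\omega(|X-X'|).$$

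*Proof. Step 1: the gradient of $U$.* By (4.5) and the inequalities of Jensen and Poincaré, $\frac\lambda2a(r)^2\le\omega(ra(r))$. If $a(r)>e(r)$, concavity bounds the right side by $a(r)e(r)$. Thus in every case

$$a(r)\le2e(r)/\lambda.\tag{4.10}$$

The number $M^*=\sup_rM(r)/\sqrt{\omega(r)}$ is finite, because $\nabla U$ is smooth and periodic. By (4.7), (4.10), (3.5), and $\omega(\theta r)\ge\theta\omega(r)$,

$$M^*\le C\sqrt\theta\,M^*+C_\theta.$$

Hence $M(r)\le C\sqrt{\omega(r)}$. Summing the differences of means over dyadic balls gives

$$|\nabla U(y)-\nabla U(y')|\le C\hat\omega(|y-y'|).\tag{4.11}$$

Together with Lemma 4.2, this gives $|\nabla U|\le C$.

*Step 2: pointwise comparison.* We show that the replacement $Z$ on $B_r(y_0)$ satisfies

$$|\nabla U-\nabla Z|\le CE(r)\qquad\text{on }B_{r/4}(y_0).\tag{4.12}$$

Fix $y\in B_{r/4}(y_0)$. Put $Z_1=Z$, and for $k\ge2$ let $Z_k$ be the replacement on $B_{2^{-k}r}(y)$.

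On $B_{2^{-k-2}r}(y)$, the difference $Z_k-Z_{k+1}$ solves a linear equation with $q=0$. Its matrix is the average of $D^2H$ along the segment between the two gradients, so (4.6) allows us to use (L2). Subtracting the mean and using Poincaré's inequality and (4.10), we get

$$|\nabla Z_k(y)-\nabla Z_{k+1}(y)|\le Ce(2^{-k}r).$$

Also $\nabla Z_k(y)\to\nabla U(y)$, by (L1) applied to $\nabla Z_k-\nabla U(y)$. Summing with (3.4) proves (4.12).

*Step 3: the label direction.* Fix $(x_0,t)$ and $\delta>0$. Choose $y_0=(x_0,s_0)$ and $\sigma>0$ so that $U(y_0)=t$ and $U(x_0,s_0+\sigma)=t+\delta$. Put $U'(x,s)=U(x,s+\sigma)$ and $w=U'-U$. Then

$$w>0,\qquad w(y_0)=\delta,\qquad\nabla w(y_0)=V(x_0,t+\delta)-V(x_0,t).\tag{4.13}$$

Choose $r$ with $re(r)=\delta$. Let $Z,Z'$ be the replacements of $U,U'$ on $B_r(y_0)$. By the comparison principle, $W=Z'-Z\ge0$.

By (4.12), $|\nabla(w-W)|\le CE(r)$ on $B_{r/4}(y_0)$. By (4.10) and Poincaré's inequality, $\langle|w-W|\rangle_{B_r}\le Cre(r)$. These two bounds imply

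$$W(y_0)\le\delta+CrE(r)\le CrE(r).$$

The second part of (L2), applied on $B_{r/2}(y_0)$, gives $|\nabla W(y_0)|\le CE(r)$. Therefore $|\nabla w(y_0)|\le CE(r)\le C\hat\omega(\delta)$.

*Step 4: the spatial directions.* Let $t=U(x,s)$ and $t'=U(x',s)$. Then $|t-t'|\le C|x-x'|$. Estimate $V(x,t)-V(x',t')$ by (4.11) and $V(x',t')-V(x',t)$ by Step 3. The lemma follows from (3.5). ∎

**Lemma 4.5.** *Let $1<\alpha\le2$. The $C^{\alpha/2}$ norm of $V$ is bounded in terms of $\|g_t\|_{C^{\alpha-1}}$.*

*Proof.* Apply Lemma 4.4 and (4.11) with $\omega(\tau)=C\min(\tau,1)$. They bound $\nabla U$ in $C^{1/2}$. Schauder estimates for $D^2H(\nabla U):D^2U=g_t(x,U)$ then give $|D^2U|\le C$.

Take $w$ as in (4.13), with $\delta\le1$, and put $r=\delta^{1-\alpha/2}\le1$. Subtracting the equations for $U'$ and $U$ gives a uniformly Lipschitz matrix $A$ with

$$|\operatorname{div}(A\nabla w)|\le Cw^{\alpha-1}\le C\delta^{\alpha-2}(w+\delta)=Cr^{-2}(w+\delta).$$

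Apply (L2) to $W=w+\delta$ on $B_r(y_0)$. It yields $|\nabla w(y_0)|\le C\delta/r=C\delta^{\alpha/2}$. For $\delta>1$ we use $|V|\le C$. The spatial directions follow as in Step 4, using the bound on $D^2U$. ∎

**4.4. General data terms.** We now pass to the limit.

**Theorem 4.6.** *Let $h$ be regular and let $g$ be a data term.*

(i) *There is a calibration $\phi$ that belongs to $L^q_{\rm loc}(\overline\Omega\times\mathbb R)$ for all $q<\infty$ and satisfies, for some $c>0$,*
$$\sup_t\int_{\Omega\times(t,t+1)}\exp(c|\phi^x|)<\infty.$$

(ii) *If $g$ has modulus $\omega$ and $\hat\omega(1)<\infty$, then $\phi^x$ and $\phi^t+g$ can be chosen bounded, with modulus of continuity $C\hat\omega$ in $(x,t)$. In particular, $\phi$ is continuous if $g$ is.*

(iii) *If $g\in C^\alpha$ with $0<\alpha\le2$, then $\phi$ can be chosen in $C^{\alpha/2}$.*

*Proof.* Let $\pi_n(t)=n\sin(t/n)$. Let $g_n$ be the convolution of $g(x,\pi_n(t))$ on $T\times\mathbb R$ with a nonnegative radial mollifier of radius $1/n$. Then $g_n$ is smooth, even in each $x_i$, and periodic in $t$. It is bounded by $\sup|g|$ and converges to $g$ in $L^1_{\rm loc}$. It has every modulus that $g$ has. If $g\in C^\alpha$ with $\alpha>1$, the functions $\partial_tg_n$ are bounded in $C^{\alpha-1}$.

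Let $F_n$ be the energy with data term $g_n$. We claim that $F_n\ge m$. Every function on $T$ has $g$-energy at least $2^dm$, since $T$ consists of $2^d$ reflected copies of $\Omega$. Also, $h(\vartheta p)\le h(p)$ for $|\vartheta|\le1$. After extending $u$ evenly, we see that $2^dF_n(u)$ is at least an average of the $g$-energies on $T$ of the functions $\pi_n(u(\cdot+\xi)-\tau)$. This proves the claim.

Proposition 4.1 now gives fields $\phi_n$, admissible for $g_n$, with $\Phi(\phi_n)\ge m-1/n$. By Lemma 4.3, a subsequence converges weakly in every $L^q_{\rm loc}$, $q<\infty$, to a field $\phi$.

Condition (3.2) and the flux pass to the limit by linearity. Condition (1.2) and the exponential bound pass to the limit by convexity. Thus $\phi$ is admissible with $\Phi(\phi)\ge m$, and Lemma 3.1 gives equality. This proves (i).

In case (ii), Lemma 4.4 makes the fields $V_n$ converge locally uniformly along a subsequence. The limit $V$ obeys the same estimates, and $\phi$ is given by (4.3). For (iii), use (ii) with $\omega(\tau)=C\min(\tau^\alpha,1)$ if $\alpha\le1$, and Lemma 4.5 if $\alpha>1$. ∎

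## 5. Lower bounds

The examples depend only on $x_1$ and $t$, so they apply in every dimension. We write $\mathbf e_1$ for the first coordinate vector.

**5.1. General moduli.** The data term can hold in place a change of slope of order $e(r)$ at scale $r$. We stack such changes over all scales.

**Theorem 5.1.** *Let $h$ be regular and let $\omega$ be a modulus. There is a uniformly continuous data term with modulus $\omega$ for which the following hold.*

(i) *If $\hat\omega(1)=\infty$, no calibration is bounded on bounded sets.*

(ii) *If $\hat\omega(1)<\infty$, every continuous calibration satisfies, for all small $\delta>0$,*
$$\sup_{x,\ |t-t'|\le\delta}|\phi^x(x,t)-\phi^x(x,t')|\ge\frac{\lambda}{32}\,\hat\omega(\delta).$$

*Proof.* Put $\kappa=\lambda/16$, $\delta_k=4^{-k}\delta_0$, and $r_k=\delta_k/\sqrt{\omega(\delta_k)}$. Concavity gives $r_{k+1}\le r_k/2$. The intervals $I_k=(2r_k,4r_k)$, with centers $c_k=3r_k$, are therefore disjoint. For small $\delta_0$ they lie in $(0,L_1)$. Define

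$$p(x_1)=\kappa\int_{|x_1-c_k|}^{r_k}\frac{e(\rho)}{\rho}\,d\rho\quad\text{on }I_k,\qquad p=0\quad\text{elsewhere}.$$

Let $u_*(x_1)$ satisfy $u_*(0)=0$ and $\nabla h(u_*'\mathbf e_1)=p\,\mathbf e_1$. This is possible because $h$ is even in each coordinate, and it gives $\lambda p\le u_*'\le p/\lambda$.

On $I_k$ we have $p\le C\log(r_k/|x_1-c_k|)$, so $u_*\in H^1(0,L_1)$. Moreover, $\int_{I_k}p=2\kappa\int_0^{r_k}e\le2\kappa\delta_k$. Summing over $I_j$ for $j\ge k$ gives

$$0<u_*(c_k)\le\delta_k/6.\tag{5.1}$$

We first show that $u_*$ minimizes $F_0(u)=\int_\Omega h(\nabla u)+\omega(|u-u_*|)$. For $w\in H^1(\Omega)$,

$$F_0(u_*+w)-F_0(u_*)\ge\int_\Omega p\,\partial_1w+\tfrac\lambda2(\partial_1w)^2+\omega(|w|).\tag{5.2}$$

Restrict $w$ to a line parallel to $\mathbf e_1$, and put $D(\rho)=|w(c_k+\rho)-w(c_k-\rho)|$. Fubini's theorem gives

$$\Big|\int_{I_k}p\,w'\Big|\le\kappa\int_0^{r_k}\frac{e(\rho)D(\rho)}{\rho}\,d\rho.$$

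If $D\ge\rho e(\rho)$, the integrand is at most $D^2/\rho^2$. Otherwise it is at most $\omega(D)$, by concavity and $\omega(\rho e)=e^2$. Hardy's inequality and the subadditivity of $\omega$ give

$$\int_0^{r_k}\frac{D^2}{\rho^2}\,d\rho\le8\int_{I_k}(w')^2,\qquad\int_0^{r_k}\omega(D)\,d\rho\le\int_{I_k}\omega(|w|).$$

Since $8\kappa=\lambda/2$ and $\kappa\le1$, the right side of (5.2) is nonnegative.

Now take

$$g(x,t)=\omega\big(\big||t|-u_*(x_1)\big|\big).$$

This function is uniformly continuous and has modulus $\omega$. Since $F(u)=F_0(|u|)$, both $u_*$ and $-u_*$ minimize $F$.

If $\hat\omega(1)=\infty$, then $p$ is unbounded near each $c_k$, by (3.4). So $u_*$ is not Lipschitz, and Lemma 3.1(ii) proves (i).

If $\hat\omega(1)<\infty$, then $p$ is bounded and continuous. By Lemma 3.1(i), every continuous calibration satisfies $\phi^x(x,\pm u_*(x_1))=\pm p(x_1)\mathbf e_1$. At $x_1=c_k$ these two values differ by $2\kappa E(r_k)\ge\kappa\hat\omega(\delta_k)$, while the labels differ by less than $\delta_k$, by (5.1). For $\delta_k\le\delta\le4\delta_k$, (3.5) gives $\hat\omega(\delta_k)\ge\hat\omega(\delta)/2$. This proves (ii). ∎

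Theorems 4.6(ii) and 5.1(i) together give the threshold. For regular $h$, all continuous data terms with modulus $\omega$ have continuous calibrations exactly when $\hat\omega(1)<\infty$.

**5.2. Hölder classes.** A second construction covers the whole range $0<\alpha\le2$.

**Theorem 5.2.** *Let $h$ be regular or a Huber function, and let $0<\alpha\le2$. There is $g\in C^\alpha$ such that every continuous calibration satisfies*

$$\phi^x(x,t)=\mu(x_1)|t|^{\alpha/2}\,\mathbf e_1$$

*for small $|t|$, with a fixed smooth $\mu\not\equiv0$. In particular, no calibration has a Hölder exponent above $\alpha/2$, and for $\alpha=2$ none is differentiable.*

*Proof.* Choose $\psi$ such that $\psi'$ has compact support, is smooth away from $0$, and equals $|t|^{\alpha/2}$ near $0$. Choose a nonzero $\mu\in C_c^\infty(0,L_1)$ with $|\mu\psi'|\le1/2$. Put

$$\zeta(x,t)=\mu(x_1)\psi'(t)\mathbf e_1,\qquad g(x,t)=h^*(\zeta(x,t))+\mu'(x_1)\psi(t).$$

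On the relevant interval, $\rho\mapsto h^*(\rho\mathbf e_1)$ is smooth and even, hence a smooth function of $\rho^2$. Both $(\psi')^2$ and $\psi$ belong to $C^\alpha$, so $g\in C^\alpha$.

Integration by parts gives

$$F(u)=\int_\Omega h(\nabla u)+h^*(\zeta(x,u))-\zeta(x,u)\cdot\nabla u\ \ge0.$$

Equality holds for every solution $u(x_1)$ of $u'=\partial_1h^*(\zeta(x,u))$. The right side of this equation is bounded and continuous. By Peano's theorem, a solution on $[0,L_1]$ passes through every point. Lemma 3.1(i) therefore forces $\phi^x=\zeta$ everywhere. ∎

## 6. Convex regularity terms

We return to the four regularizers of [14]. Two of them are nonsmooth, and for these a calibration can be a full derivative rougher than the data.

**Proposition 6.1.** *Let $h$ be the indicator function of $\{|p|\le\beta\}$ with $\beta>0$, or let $h(p)=|p|$ and put $\beta=0$. Let $\mu\in C_c^\infty(0,L_1)$ be nonzero with $0\le\mu\le1$. Let $\psi$ be bounded, continuous, and nondecreasing, and also $1$-Lipschitz if $h(p)=|p|$. Set*

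$$g(x,t)=\mu'(x_1)\psi(t-\beta x_1).$$

*If a calibration $\phi$ exists, then $\psi$ is locally absolutely continuous, and the mean of $\phi^x_1$ over $x_2,\dots,x_d$ equals $\mu(x_1)\psi'(t-\beta x_1)$ almost everywhere.*

*Proof.* In both cases $F\ge0$. For total variation,

$$\int_\Omega\mu'\psi(u)=-\int_\Omega\mu\,\partial_1[\psi(u)]\ge-\int_\Omega|\nabla u|.$$

Under the Lipschitz constraint, $\psi(u-\beta x_1)$ is nonincreasing in $x_1$, so its integral against $\mu'$ is nonnegative.

Every function $\beta x_1+\tau$ has zero energy. Thus $m=0$, and (3.3) with $u=\beta x_1$ and arbitrary $\delta$ gives

$$\phi^t-\beta\phi^x_1=-g\qquad\text{almost everywhere}.$$

Test (3.2) with $\xi(x_1)\vartheta(t-\beta x_1)$, where $\xi$ is smooth and $\vartheta\in C_c^\infty(\mathbb R)$. Writing $\bar\phi$ for the mean of $\phi^x_1$, we obtain

$$\iint\bar\phi(x_1,\beta x_1+\tau)\,\xi'(x_1)\vartheta(\tau)\,dx_1\,d\tau=-\int\mu\xi'\,dx_1\int\psi\vartheta'\,d\tau.$$

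Since $\xi'$ and $\vartheta$ are arbitrary, $\bar\phi(x_1,\beta x_1+\tau)=\mu(x_1)\psi'(\tau)$ in the sense of distributions. The left side is locally integrable, so $\psi'$ is too. ∎

**6.1. Quadratic regularization.** The function $h(p)=|p|^2/2$ is regular. Under the Dini condition, (3.3) and (4.3) give the identity

$$F(u)=m+\frac12\int_\Omega|\nabla u-V^x(x,u)|^2+V^s(x,u)^2\,dx,\qquad u\in H^1(\Omega),$$

with $V$ bounded and continuous. The global minimizers are therefore exactly the solutions of the first-order system $\nabla u=V^x(x,u)$, $V^s(x,u)=0$.

The truncated quadratic data term used in [14] for range images is Lipschitz in $t$. For this model $V$ can be chosen in $C^{1/2}$, even if the input image is only measurable.

**6.2. Total variation regularization.** Take $\psi(t)=\max(0,\min(t,1))$ in Proposition 6.1. The data term is Lipschitz, but the mean of $\phi^x_1$ jumps at $t=0$. No continuous calibration exists.

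**6.3. Huber regularization.** Theorem 5.2 shows that the exponent $\alpha/2$ cannot be exceeded. The Huber function is not uniformly convex, so Theorem 4.6 does not apply. We do not know whether this exponent is always attained.

**6.4. Lipschitz regularization.** The function $\psi$ of section 6.2 again gives Lipschitz data with no continuous calibration. For $0<\alpha<1$, take instead the Cantor function of the two-piece Cantor set with contraction ratio $2^{-1/\alpha}$. It is $\alpha$-Hölder and not absolutely continuous. By Proposition 6.1, the resulting $C^\alpha$ data term has no locally integrable calibration.

## 7. Conclusion

For regular regularizers on a box with free boundary values, the dual of the lifted problem has a solution for every bounded data term that is measurable in space and continuous in the label. Continuity of the data, which suffices for the relaxation in [14], does not suffice for a continuous dual solution. The exact condition on the modulus is that $\sqrt\omega$ be Dini, and its Dini integral is the optimal modulus of continuity.

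For total variation and Lipschitz regularization, even Lipschitz data are not enough. We have not determined which stronger assumptions suffice for these two regularizers, nor the corresponding threshold for Huber regularization.
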